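\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eu}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sym}{\mathrm{sym}}
\DeclareMathOperator{\spn}{span}

\title{Multi-tone response of bilinear systems:\\
$O(\log^2 n)$ simultaneous tones determine every system of order $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
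The $k$-th symmetric transfer function of a Volterra series is classically measured with $k$ simultaneous exponentials, or tones. For bilinear systems of order $n$, this leads to a number of tones that is linear in $n$. We show that the exact steady-state responses to all sums of $O(\log^2 n)$ tones already determine the zero-state input-output map of a continuous-time bilinear system among all systems of order at most $n$. No genericity or minimality is assumed, and the bound does not depend on the number of inputs or outputs. More precisely, with $L=\lfloor\log_2(n+1)\rfloor$, every system with a nonzero input-output map responds to some sum of at most $2L^2$ growing exponentials. There are multi-input systems that need $L$ tones and single-input systems that need $(1-o(1))L$. For trains of impulses, in contrast, the worst-case number is exactly $\lceil n/2\rceil$.
\end{abstract}

\noindent\textbf{Key words.} bilinear systems, Volterra series, symmetric transfer functions, growing exponential approach, impulse response, identifiability

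\smallskip
\noindent\textbf{AMS subject classifications.} 93C10, 93B30, 93C80

\section{Introduction}
A linear system is determined by its impulse response, and equally by its responses to single exponentials. For bilinear systems both statements fail, and one has to ask how many impulses, or how many exponentials, must be combined in one experiment. For generic systems, simple inputs are enough. Sontag, Wang and Megretski \cite{SWM} proved that pulses of varying width identify a generic bilinear system. Karachalios, Gosea and Antoulas \cite{KGA} recover a system with minimal linear part from one- and two-tone data. For arbitrary systems, the classical route is to measure the $k$-th transfer function with $k$ tones \cite{Rugh,BTC,KGA} and to bound the relevant degrees $k$ by realization theory \cite{Isidori,Rugh}. The resulting number of tones is linear in the order, and we know of no earlier sublinear bound.

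We study multiple-input multiple-output (MIMO) systems
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+N(u(t))\,x(t)+Bu(t),\qquad y(t)=Cx(t),\qquad N(\mu):=\sum_{j=1}^m\mu_jN_j,
\end{equation}
with $A,N_j\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$, started from $x=0$. The single-input single-output (SISO) case is $m=p=1$. A system is \emph{nonzero} if its input-output map is nonzero, and two systems are \emph{equivalent} if their input-output maps agree.

Fix a number $\gamma$ greater than twice the spectral radius of $A$. A \emph{tone} is a signal $\mu\eu^{st}$ with $\mu\in\R^m$ and $s>\gamma$. The \emph{steady-state response} to a finite sum of tones is the output obtained when this input acts from $t=-\infty$. The \emph{tone number} $\rho$ of a nonzero system is the least $r$ such that some sum of $r$ tones has a nonzero steady-state response. We will see that it does not depend on $\gamma$.

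Our starting point is the work of Cruz Varona and Gebhart \cite{CG}. They derive the impulse response of \eqref{eq:sys}, relate it to the Volterra kernels at equal time arguments, and note that it does not represent the input-output behavior. They close by recommending the growing exponential approach. Inputs with few tones have an apparently similar defect, since they reveal the transfer functions only at points with many equal frequency arguments. Our main result shows that the two situations are very different.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $L=\lfloor\log_2(n+1)\rfloor$.
\begin{enumerate}
\item[(a)] Every nonzero system \eqref{eq:sys} of order at most $n$ satisfies
\[
\boxed{\ \rho\ \le\ \min_{i=0,1,2,\dots}\big(2iL+\lfloor n/2^i\rfloor\big)\ \le\ 2L^2.\ }
\]
\item[(b)] There is a system of order at most $n$ with $L$ inputs and $\rho=L$. For every $k\ge1$ there is a SISO system of order at most $k^22^{k+1}$ with $\rho=k$. In both cases $A$ is Hurwitz.
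\item[(c)] Every nonzero system of order at most $n$ responds to some train of $\lceil n/2\rceil$ impulses, with impulses interpreted as in \cite{CG}. There is a SISO system of order at most $n$ that needs this many.
\end{enumerate}
\end{theorem}

A tone and a delayed impulse are each described by $m+1$ parameters. Yet for $n=10^4$, a system may ignore every train of $4999$ impulses, while it must respond to some sum of $247$ tones. Applied to the difference of two systems, part (a) says that their responses to $O(\log^2n)$ tones decide whether they are equivalent. For Hurwitz systems, the same holds with small real sinusoids (Corollary~\ref{cor:ident}).

Part (a) is the main work. Its proof expands the system about a multi-tone input and shows that $2L$ further tones halve the degree of the first nonzero kernel of this expansion. Several ingredients have precedents. The expansion is the variation formula of the chronological calculus \cite{AG}. Generating commutators by oscillating inputs is a standard tool of nonholonomic control \cite{Liu}, and ordering products by their number of commutators is familiar from noncommutative algebra \cite{Kapranov}. Our counting argument combines fooling sets \cite{Birget} with Nisan's rank method \cite{Nisan}. Related exponential lower bounds are known for polynomials without monomials of small support \cite{FS2} and for determinantal ideals \cite{AF}. Repeated halving of the length of a matrix product underlies the identity test of Forbes and Shpilka \cite{FS1}. These algebraic results do not apply directly to a symmetric transfer function, which is a sum of $k!$ products whose factors depend on partial sums of the variables.

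Section~\ref{sec:back} collects the background. Section~\ref{sec:exp} develops the expansion about a multi-tone input, and section~\ref{sec:few} contains the counting argument. Part (a) is proved in section~\ref{sec:upper}. Parts (b) and (c) and the consequences for identification follow in section~\ref{sec:lower}, and section~\ref{sec:concl} concludes.

\section{Background on growing exponential inputs}\label{sec:back}
We first express the tone number through transfer functions and then isolate a single Volterra subsystem.

\subsection{Symmetric transfer functions}
We identify a tone with the point $w=(s,\mu)$ of $\Omega:=(\gamma,\infty)\times\R^m$, and we call a finite, possibly empty, sum of tones a \emph{multitone}. With $z_j=s_1+\dots+s_j$, the triangular and symmetric transfer functions are \cite{Rugh,CG}
\begin{align}
G_k^\triangle(w_1,\dots,w_k)&=C(z_kI-A)^{-1}N(\mu_k)\cdots N(\mu_2)(z_1I-A)^{-1}B\mu_1,\label{eq:tri}\\
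G_k^\sym(w_1,\dots,w_k)&=\frac1{k!}\sum_{\pi\in S_k}G_k^\triangle(w_{\pi(1)},\dots,w_{\pi(k)}).\notag
\end{align}
A system is nonzero exactly when some $G_k^\triangle$ is nonzero \cite{Rugh}. The steady-state response to $\sum_{\alpha=1}^ra_\alpha\mu_\alpha\eu^{s_\alpha t}$, with real amplitudes $a_\alpha$, is
\begin{equation}\label{eq:ss}
y(t)=\sum_{k\ge1}\ \sum_{\nu\in\mathbb N_0^r,\ |\nu|=k}\frac{k!}{\nu!}\,G_k^\sym(w^\nu)\,a^\nu\eu^{(\nu\cdot s)t},
\end{equation}
where $w^\nu$ lists $w_\alpha$ exactly $\nu_\alpha$ times. The $j$-th resolvent in \eqref{eq:tri} is $O(1/j)$, so this series is entire in $a$. Hence $\rho\le r$ if and only if some $G_k^\sym$ is nonzero at a tuple with at most $r$ distinct entries. Each $G_k^\sym(w^\nu)$ is rational in $w_1,\dots,w_r$, so this condition does not depend on $\gamma$.

\begin{remark}[A system that ignores single tones]
Let $\dot x_1=-x_1+u$, $\dot x_2=-x_2+x_1$, $\dot x_3=-x_3+x_2$ and $y=x_1x_3-x_2^2$. This system is bilinear in the monomials of degree one and two. Its only nonzero symmetric transfer function is
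\[
G_2^\sym=\frac{\mu_1\mu_2(s_1-s_2)^2}{2(s_1+1)^3(s_2+1)^3},
\]
so $\rho=2$.
\end{remark}

\subsection{Graded realization of a subsystem}

\begin{definition}[Graded system]
A \emph{graded system} of degree $k\ge1$ and dimension $d$ is a system
\[
\dot x=\big(F+M(u)\big)x,\qquad y=cx
\]
on a $d$-dimensional real space $V=V_0\oplus\dots\oplus V_k$, with $M(\mu)$ linear in $\mu$, such that
\[
V_0=\R b,\qquad Fb=0,\qquad FV_j\subset V_j,\qquad M(\mu)V_j\subset V_{j+1}\quad(V_{k+1}:=0),
\]
and the row vector $c$ vanishes on $V_0,\dots,V_{k-1}$. The system starts from the rest state $b\neq0$.
\end{definition}

In the coordinates $x-b$, a graded system has the form \eqref{eq:sys}, and only its $k$-th transfer function can be nonzero.

\begin{lemma}\label{lem:graded}
Let $p=1$. Then $G_k^\triangle$ is the transfer function of a graded system of degree $k$ and dimension $kn+1$. If $k$ is the least index with $G_k^\triangle\neq0$, then $k\le n$ and dimension at most $n+1$ suffices. In both cases, the nonzero eigenvalues of $F$ are eigenvalues of $A$.
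\end{lemma}

\begin{proof}
For the first claim take $V_1=\dots=V_k=\R^n$. Let $F$ act on each of these spaces as $A$. Let $M(\mu)$ send $b$ to $B\mu\in V_1$ and act as $N(\mu)$ from $V_j$ to $V_{j+1}$ for $1\le j<k$. Let $c=C$ on $V_k$.

For the second claim put $R_0=0$, and let $R_{j+1}$ be the smallest $A$-invariant subspace containing the range of $B$ and all $N(\mu)R_j$. These spaces increase, and they are constant after the first repetition. Expanding \eqref{eq:tri} at infinity in the independent variables $z_j$ shows that $CR_{k-1}=0$ and $CR_k\ne0$. Thus $R_0\subsetneq\dots\subsetneq R_k$ and $k\le n$. The maps above induce a graded system on the quotients $V_j=R_j/R_{j-1}$, with the same $k$-th transfer function.
\end{proof}

\section{Volterra expansion about a multi-tone input}\label{sec:exp}
Until the end of the proof of Theorem~\ref{thm:graded}, we fix a nonzero graded system of degree $k$ and dimension $d$, with $\gamma$ greater than twice the spectral radius of $F$. Products and commutators of linear spaces denote the spans of the products and commutators of their elements. The zeroth power of a space of matrices is $\R I$.

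\subsection{Kernels and residual degree}
Put $X(t,\eta)=\eu^{-tF}M(\eta)\eu^{tF}$ for $\eta\in\R^m$. For a multitone $u$, let $\Phi_u$ solve $\dot\Phi_u=X(t,u(t))\Phi_u$ with $\Phi_u(-\infty)=I$, and define
\[
c_u(t)=c\,\eu^{tF}\Phi_u(t),\qquad X_u(t,\eta)=\Phi_u(t)^{-1}X(t,\eta)\Phi_u(t).
\]
The steady-state response to $u$ is $c_u(t)b$.

The entries of $X(t,u(t))$ are exponential polynomials, that is, linear combinations of functions $t^i\eu^{\lambda t}$. Their exponents $\lambda$ have positive real part, and integration from $-\infty$ creates no new exponents. By the grading, the Picard series of $\Phi_u$ and $\Phi_u^{-1}$ are finite. Hence $c_u$ and $X_u$ are exponential polynomials in $t$, and the exponents of $X_u$ have real part greater than $-\gamma$. In particular, all integrals below converge absolutely.

\begin{definition}[Residual degree]
Let
\[
\cC_u=\spn\{c_u(t):t\in\R\},\qquad \cX_u=\spn\{X_u(t,\eta):t\in\R,\ \eta\in\R^m\}.
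\]
The \emph{residual degree} of $u$ is $\kappa(u)=\inf\{j\ge0:\ \cC_u\cX_u^{\,j}b\ne0\}$.
\end{definition}

We have $\kappa(0)=k$. Moreover, $\kappa(u)=0$ means that the steady-state response to $u$ is nonzero. Our task is to lower $\kappa$ from $k$ to $0$ with few tones.

Let $v$ be a second multitone, and put $Z(t)=X_u(t,v(t))$. Then $\Psi=\Phi_u^{-1}\Phi_{u+v}$ solves $\dot\Psi=Z\Psi$ with $\Psi(-\infty)=I$, and
\begin{equation}\label{eq:var}
\boxed{\ c_{u+v}(t)=c_u(t)\Psi(t),\qquad X_{u+v}(t,\eta)=\Psi(t)^{-1}X_u(t,\eta)\Psi(t).\ }
\end{equation}
Here $\Psi=\sum_{h=0}^k\Psi_h$ and $\Psi^{-1}=\sum_{h=0}^k\bar\Psi_h$, where $\Psi_0=\bar\Psi_0=I$ and
\begin{equation}\label{eq:psi}
\begin{aligned}
\Psi_h(t)&=\int_{t>\tau_1>\dots>\tau_h}Z(\tau_1)\cdots Z(\tau_h)\dd\tau_1\cdots\mathrm d\tau_h,\\
\bar\Psi_h(t)&=(-1)^h\int_{t>\tau_1>\dots>\tau_h}Z(\tau_h)\cdots Z(\tau_1)\dd\tau_1\cdots\mathrm d\tau_h .
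\end{aligned}
\end{equation}
Both matrices lie in $\cX_u^{\,h}$ and are homogeneous of degree $h$ in $v$. Thus $\kappa(u)$ is the degree of the first nonzero kernel in the Volterra expansion about $u$.

For a single tone $w=(s,\mu)$, the matrix $\Psi_1(t)$ equals
\[
\xi(t;w):=\int_{-\infty}^t\eu^{s\tau}X_u(\tau,\mu)\dd\tau,
\]
which is analytic in $w\in\Omega$. For every fixed $t$,
\begin{equation}\label{eq:span}
\spn\{\xi(t;w):w\in\Omega\}=\cX_u .
\end{equation}
Indeed, a linear functional that annihilates the left side annihilates $X_u(\tau,\mu)$ for $\tau<t$, by uniqueness of the Laplace transform. By analyticity it does so for all $\tau$.

\subsection{Independent choice of amplitudes}
The next lemma will allow each factor of a product to use its own amplitudes, although only one input is applied.

\begin{lemma}\label{lem:amp}
Fix a multitone $u$ and $r\ge1$. For $(w_1,\dots,w_r)\in\Omega^r$ and $a\in\R^r$ write $v_a=\sum_\alpha a_\alpha\mu_\alpha\eu^{s_\alpha t}$ and $v=v_{(1,\dots,1)}$. If $(w_1,\dots,w_r)$ avoids a certain finite union of affine hyperplanes, then
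\begin{equation}\label{eq:amp}
\cC_{u+v_a}\subset\cC_{u+v},\qquad\cX_{u+v_a}\subset\cX_{u+v}\qquad\text{for all }a\in\R^r.
\end{equation}
In particular $\cC_u\subset\cC_{u+v}$ and $\cX_u\subset\cX_{u+v}$, and for all $t,\eta,\alpha$,
\begin{equation}\label{eq:first}
c_u(t)\,\xi(t;w_\alpha)\in\cC_{u+v},\qquad[X_u(t,\eta),\xi(t;w_\alpha)]\in\cX_{u+v}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:var} and \eqref{eq:psi},
\[
X_{u+v_a}(t,\eta)=\sum_{|\nu|\le2k}a^\nu\eu^{(\nu\cdot s)t}Q_\nu(t,\eta).
\]
Each $Q_\nu$ is an exponential polynomial in $t$, independent of $a$, whose exponents are sums of at most $2k+1$ exponents of $X_u$. There is an analogous expansion of $c_{u+v_a}$. All exponents of the coefficients in these two expansions lie in a finite set $E$ that does not depend on $w_1,\dots,w_r$.

Exclude the hyperplanes on which $(\nu-\nu')\cdot s\in E-E$ for some $\nu\ne\nu'$ with $|\nu|,|\nu'|\le2k$. Then terms with different $\nu$ have disjoint sets of exponents. A linear functional that annihilates $\cX_{u+v}$ therefore annihilates every $Q_\nu(t,\eta)$, and hence $\cX_{u+v_a}$. The same argument applies to $\cC$. The remaining claims follow by evaluating and differentiating \eqref{eq:var} at $a=0$.
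\end{proof}

We call a tuple of tones \emph{nonresonant} for $u$ if it avoids these hyperplanes. An analytic function on $\Omega^r$ that is not identically zero is nonzero at some nonresonant tuple.

\section{Matrix products with few distinct arguments}\label{sec:few}
We now show that a long product of matrix functions, each with its own argument, can be kept nonzero with only $\log_2d$ distinct arguments. The reason is combinatorial. Write $[r]=\{1,\dots,r\}$.

\begin{lemma}\label{lem:words}
Let $r\ge0$, and let $W$ be a nonempty set of words of a common length over the alphabet $[r]$. Assume that $W$ is invariant under permutations of the alphabet and that each word of $W$ contains all $r$ letters. Then there are pairs of words $(\mathsf p_i,\mathsf q_i)$, $1\le i\le2^r$, with
\[
\mathsf p_i\mathsf q_i\in W\quad\text{for all }i,\qquad\mathsf p_i\mathsf q_j\notin W\quad\text{for }i<j.
\]
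\end{lemma}

\begin{proof}
For $r=0$, take one pair of empty words. Let $r\ge1$ and argue by induction. Choose an inclusion-minimal interval $J$ of positions in which every word of $W$ contains all letters, and let $W_J$ be the set of restrictions to $J$.

It suffices to treat $W_J$. Indeed, given pairs for $W_J$, choose words $\mathsf p_i'$ and $\mathsf q_i'$ filling the positions before and after $J$ such that $\mathsf p_i'\mathsf p_i\mathsf q_i\mathsf q_i'\in W$. If $\mathsf p_i'\mathsf p_i\mathsf q_j\mathsf q_j'\in W$, then $\mathsf p_i\mathsf q_j\in W_J$. So the extended pairs work for $W$, and we may assume $W=W_J$.

By minimality, some word has a letter that occurs only in its last position, and some word has a letter that occurs only in its first position. By symmetry, both letters may be taken to be $r$. Hence the sets
\[
W'=\{\mathsf w\text{ over }[r-1]:\ \mathsf w\,r\in W\},\qquad W''=\{\mathsf w\text{ over }[r-1]:\ r\,\mathsf w\in W\}
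\]
are nonempty. They satisfy the hypotheses for $r-1$. First list the pairs $(\mathsf p,\mathsf q\,r)$, with $(\mathsf p,\mathsf q)$ running in order through the list for $W'$. Then list the pairs $(r\,\mathsf p,\mathsf q)$ obtained from the list for $W''$. The required properties hold within each group. A prefix from the first group followed by a suffix from the second does not contain the letter $r$, so it is not in $W$.
\end{proof}

\begin{lemma}\label{lem:few}
Let $\cY$ be a linear space of endomorphisms of $V$, and let $\varphi$ be a row vector with $\varphi\,\cY^hb=0$ for $0\le h<K$, where $K\ge1$. Let $P_i:\Omega\to\cY^{h_i}$, $1\le i\le l$, be analytic, with $h_i\ge1$ and $h_1+\dots+h_l=K$. Assume that
\[
f(w_1,\dots,w_l)=\varphi P_1(w_1)\cdots P_l(w_l)\,b
\]
is not identically zero. Then there are $r\le\log_2d$ and $\pi:[l]\to[r]$ such that $f(w_{\pi(1)},\dots,w_{\pi(l)})$ is not identically zero on $\Omega^r$.
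\end{lemma}

\begin{proof}
Let $r$ be the least number for which such a map $\pi$ exists, and let $W$ be the set of all such maps, regarded as words. Then $W$ satisfies the hypotheses of Lemma~\ref{lem:words}. Since $\Omega^r$ is connected, there is a point $(w_1,\dots,w_r)$ at which all the analytic functions indexed by $W$ are nonzero. The functions indexed by the other words of length $l$ vanish identically.

Evaluate the product defining $f$ along the word $\mathsf p_i\mathsf q_i$ at this point, and cut it between $\mathsf p_i$ and $\mathsf q_i$. This gives a row vector $\varphi_i$ and a vector $b_i\in V$ with $\varphi_ib_i\ne0$. If $\mathsf q_j$ is shorter than $\mathsf q_i$, then $\varphi_ib_j\in\varphi\,\cY^hb$ for some $h<K$, so $\varphi_ib_j=0$. If the lengths are equal and $i<j$, then $\varphi_ib_j=0$ because $\mathsf p_i\mathsf q_j\notin W$.

Order the indices by decreasing length of $\mathsf q_i$, keeping the given order in case of ties. The matrix $(\varphi_ib_j)$ is then triangular with nonzero diagonal. Its rank is $2^r$, and it is at most $d$.
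\end{proof}

\section{Upper bound on the number of tones}\label{sec:upper}
We lower the residual degree in three ways. The first corresponds to the classical rule of one tone per degree. The other two together halve the degree.

\subsection{Removing one factor}

\begin{lemma}\label{lem:one}
If $1\le\kappa(u)<\infty$, there is a tone $v$ with $\kappa(u+v)\le\kappa(u)-1$.
\end{lemma}

\begin{proof}
By \eqref{eq:span}, there are $t$ and a nonresonant tone $w$ with $c_u(t)\xi(t;w)\cX_u^{\,\kappa(u)-1}b\ne0$. Apply Lemma~\ref{lem:amp}.
\end{proof}

\subsection{Replacing commutators by single factors}

\begin{lemma}\label{lem:pair}
If $\cC_u[\cX_u,\cX_u]^jb\ne0$, there is a sum $v$ of at most $\log_2d$ tones with $\kappa(u+v)\le j$.
\end{lemma}

\begin{proof}
We may take $j$ minimal. If $j=0$, take $v=0$. Otherwise, \eqref{eq:span} and multilinearity give $\varphi\in\cC_u$ and $t_i,\eta_i$ such that
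\[
\varphi\,[X_u(t_1,\eta_1),\xi(t_1;w_1)]\cdots[X_u(t_j,\eta_j),\xi(t_j;w_j)]\,b
\]
is not identically zero on $\Omega^j$. Apply Lemma~\ref{lem:few} with $\cY=[\cX_u,\cX_u]$ and $K=j$. The product is then nonzero for some arguments taken from a nonresonant tuple of at most $\log_2d$ tones. Let $v$ be the sum of these tones. By Lemma~\ref{lem:amp}, $\varphi\in\cC_{u+v}$ and each of the $j$ commutators lies in $\cX_{u+v}$.
\end{proof}

\subsection{Producing a product of commutators}
A nonzero product of $K$ factors need not yield a nonzero product of $K/2$ commutators. For instance, all factors might commute. The next lemma shows that the factors which cannot be paired can be absorbed by $\log_2d$ further tones, however many such factors there are.

\begin{lemma}\label{lem:absorb}
If $K=\kappa(u)<\infty$, there are an integer $0\le j\le K/2$ and a sum $v$ of at most $\log_2d$ tones such that $\cC_{u+v}[\cX_{u+v},\cX_{u+v}]^jb\ne0$.
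\end{lemma}

\begin{proof}
The case $K=0$ is trivial, so let $K\ge1$. Write $\cX=\cX_u$. Choose $t_0$ such that $\varphi=c_u(t_0)$ satisfies $\varphi\,\cX^Kb\ne0$. Note that $\varphi\,\cX^hb=0$ for $h<K$.

\medskip\noindent\emph{Step 1: an extremal product.}
Expand $X_u(t_0+\tau,\eta)=\sum_{\beta\ge0}T_\beta(\eta)\tau^\beta$. The coefficients $T_\beta(\eta)$ span $\cX$. For $q\geq 0$ define
\[
\cD_q=\spn\big\{[T_\beta(\eta),T_{\beta'}(\eta')]:\ \beta+\beta'\le q,\ \ \eta,\eta'\in\R^m\big\},
\]
and put $\cD_{-1}=0$. These spaces increase with $q$, and their union is $[\cX,\cX]$. Consider all nonnegative integers $j$, $q_1,\dots,q_j$ and $h_0,\dots,h_j$ such that
\begin{equation}\label{eq:adm}
\varphi\,\cX^{h_0}\cD_{q_1}\cX^{h_1}\cdots\cD_{q_j}\cX^{h_j}b\ne0,\qquad h_0+\dots+h_j+2j=K.
\end{equation}
One possibility is $j=0$, $h_0=K$. Make a choice such that, in this order of priority,
\begin{enumerate}
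\item[(i)] $j$ is maximal,
\item[(ii)] $q_1+\dots+q_j$ is minimal,
\item[(iii)] $(h_0,\dots,h_j)$ is lexicographically maximal.
\end{enumerate}
Clearly $j\le K/2$. Fix $Y_i=[T_{\beta_i}(\eta_i),T_{\beta_i'}(\eta_i')]$ with $\beta_i+\beta_i'\le q_i$ such that
\[
\varphi\,\cX^{h_0}Y_1\cX^{h_1}\cdots Y_j\cX^{h_j}b\ne0 .
\]
This expression defines a nonzero multilinear form $\Theta$ with $K-2j$ arguments in $\cX$, arranged in $j+1$ blocks. Exchanging two adjacent arguments of a block changes $\Theta$ by a product with $j+1$ commutators, which vanishes by (i). So $\Theta$ is symmetric within each block.

\medskip\noindent\emph{Step 2: choice of the tones.}
Insert $\xi(t_0;\cdot)$, with a separate variable, into each argument of $\Theta$. By \eqref{eq:span}, the result is not identically zero. Regard each $Y_i$ as a constant function $\Omega\to\cX^2$, and apply Lemma~\ref{lem:few} with $\cY=\cX$. We obtain a nonresonant tuple $w_1,\dots,w_r$, $r\le\log_2d$, such that $\Theta$ is nonzero for some arguments among the $\xi(t_0;w_\alpha)$. Define $v_a$ and $v$ as in Lemma~\ref{lem:amp}, and put $\xi_a=\sum_\alpha a_\alpha\xi(t_0;w_\alpha)$. Polarization in each block gives $a^0,\dots,a^j\in\R^r$ with
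\[
\theta:=\varphi\,\xi_{a^0}^{h_0}\,Y_1\,\xi_{a^1}^{h_1}\cdots Y_j\,\xi_{a^j}^{h_j}\,b\ne0.
\]
Let $\Psi^i_h$ and $\bar\Psi^i_h$ be the matrices \eqref{eq:psi} at time $t_0$ for the perturbation $v_{a^i}$. Since $\Theta$ is symmetric in each block, the ordered integral over block $i$ equals $1/h_i!$ times the unordered one. Hence
\begin{equation}\label{eq:lead}
\varphi\,\Psi^0_{h_0}Y_1\Psi^1_{h_1}\cdots Y_j\Psi^j_{h_j}\,b=\frac{\theta}{h_0!\cdots h_j!}\ne0.
\end{equation}

\medskip\noindent\emph{Step 3: elements of the new spaces.}
By \eqref{eq:var} and \eqref{eq:amp}, $\sum_h\varepsilon^h\varphi\Psi^0_h\in\cC_{u+v}$ for every real $\varepsilon$. Therefore $\varphi\Psi^0_{h_0}\in\cC_{u+v}$.

Put $\cJ_{q,h}=\sum_{h'+h''=h}\cX^{h'}\cD_q\cX^{h''}$. We claim that, for $1\le i\le j$, the space $[\cX_{u+v},\cX_{u+v}]$ contains an element
\begin{equation}\label{eq:S}
S_i\in\sum_{g=0}^{h_i}\bar\Psi^i_g\,Y_i\,\Psi^i_{h_i-g}\ +\ \cJ_{q_i-1,h_i}.
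\end{equation}
To see this, let $\Psi$ belong to the perturbation $\varepsilon v_{a^i}$ and write $\Psi(t_0+\tau)=\Lambda(\tau)\Psi(t_0)$. Then $\Lambda(0)=I$ and $\Lambda'=\varepsilon Z_i\Lambda$, where $Z_i(\tau)=X_u(t_0+\tau,v_{a^i}(t_0+\tau))$. For a constant matrix $Y$ we have $(\Lambda^{-1}Y\Lambda)'=\varepsilon\Lambda^{-1}[Y,Z_i]\Lambda$. Iterating this identity and then setting $Y=X_u(t_0+\tau,\eta)$ gives, for $\tau\ge0$,
\begin{multline*}
\Lambda(\tau)^{-1}X_u(t_0+\tau,\eta)\Lambda(\tau)=X_u(t_0+\tau,\eta)\\
+\sum_{h=1}^{k}\varepsilon^h\int_{\tau>\tau_1>\dots>\tau_h>0}\big[\cdots[X_u(t_0+\tau,\eta),Z_i(\tau_1)],\dots,Z_i(\tau_h)\big]\dd\tau_1\cdots\mathrm d\tau_h.
\end{multline*}
Let $\widetilde T_\beta(\eta)$ be the coefficient of $\tau^\beta$ in this expression. Each integration raises the order in $\tau$ by one. So in every integral term contributing to this coefficient, the innermost commutator belongs to $\cD_{\beta-1}$. Thus
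\[
\widetilde T_\beta(\eta)=T_\beta(\eta)+\sum_{h\ge1}\varepsilon^hE_h,\qquad E_h\in\cJ_{\beta-1,h-1}\subset\cX^{h+1}.
\]
Since $\beta_i,\beta_i'\le q_i$, it follows that
\begin{equation}\label{eq:comm}
[\widetilde T_{\beta_i}(\eta_i),\widetilde T_{\beta_i'}(\eta_i')]=Y_i+\sum_{h\ge1}\varepsilon^hE_h',\qquad E'_h\in\cJ_{q_i-1,h}.
\end{equation}
The matrices $\Psi(t_0)^{-1}\widetilde T_\beta(\eta)\Psi(t_0)$ are the Taylor coefficients of $X_{u+\varepsilon v_{a^i}}$ at $t_0$. By \eqref{eq:amp}, they lie in $\cX_{u+v}$. Conjugating \eqref{eq:comm} by $\Psi(t_0)$ therefore gives a polynomial in $\varepsilon$ with values in $[\cX_{u+v},\cX_{u+v}]$. Its coefficient of $\varepsilon^{h_i}$ is the required $S_i$.

\medskip\noindent\emph{Step 4: absence of cancellation.}
Expand $\varphi\Psi^0_{h_0}S_1\cdots S_jb$ by means of \eqref{eq:S}. Every term with a factor from some $\cJ_{q_i-1,h_i}$ vanishes, by (ii) or because $\cD_{-1}=0$. The remaining terms are indexed by $(g_1,\dots,g_j)$. They have the shape \eqref{eq:adm} with block lengths
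\[
(h_0+g_1,\ h_1-g_1+g_2,\ \dots,\ h_j-g_j).
\]
Unless all $g_i$ are zero, this tuple is lexicographically greater than $(h_0,\dots,h_j)$, and the term vanishes by (iii). The only term left is \eqref{eq:lead}, which is nonzero.
\end{proof}

\subsection{Derivation of the bound}

\begin{theorem}\label{thm:graded}
Every nonzero graded system of degree $k$ and dimension $d$ satisfies
\[
\boxed{\ \rho\le2i\lfloor\log_2d\rfloor+\lfloor k/2^i\rfloor\qquad\text{for all integers }i\ge0.\ }
\]
\end{theorem}

\begin{proof}
Start with $u=0$ and $\kappa(0)=k$. Lemma~\ref{lem:absorb}, followed by Lemma~\ref{lem:pair}, adds at most $2\lfloor\log_2d\rfloor$ tones and takes the residual degree from $K$ to at most $\lfloor K/2\rfloor$. After $i$ rounds it is at most $\lfloor k/2^i\rfloor$. Then apply Lemma~\ref{lem:one} until it is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose an output component whose input-output map is nonzero, and let $k$ be the degree of its first nonzero transfer function. Lemma~\ref{lem:graded} realizes this function by a graded system with $k\le n$ and $d\le n+1$. By Theorem~\ref{thm:graded} and \eqref{eq:ss}, $G_k^\sym$ is nonzero at a tuple with at most $2iL+\lfloor n/2^i\rfloor$ distinct entries. This proves the first inequality.

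For the second, take $i=L-1$ and use $n\le2^{L+1}-2$. If $L\ge2$, the bound is at most $2L(L-1)+3\le2L^2$. If $L=1$, it equals $n\le2$.
\end{proof}

\begin{remark}[Individual transfer functions]
The first part of Lemma~\ref{lem:graded} gives a statement for every degree. If $G_k^\sym$ is not identically zero, it is nonzero at a tuple with at most $2\lfloor\log_2k\rfloor\lfloor\log_2(kn+1)\rfloor+1$ distinct entries.
\end{remark}

\section{Lower bounds and comparison with impulses}\label{sec:lower}

\subsection{Systems that need many tones}
We prove Theorem~\ref{thm:main}(b). In both examples there is only one nonzero transfer function $G_k^\triangle$, and it vanishes whenever two of its arguments coincide. Hence $\rho\ge k$, while Theorem~\ref{thm:graded} with $i=0$ gives $\rho\le k$.

\subsubsection*{MIMO case}
Let $m=L$, and take the state space $\bigoplus_{j=1}^L\bigwedge^j\R^L$, of dimension $2^L-1\le n$. Put $A=-I$, $B\mu=\mu$ and $N(\mu)x=x\wedge\mu$, and let $C$ read the coefficient of top degree. The only nonzero transfer function is
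\[
G_L^\triangle=\frac{\det(\mu_1,\dots,\mu_L)}{(z_1+1)\cdots(z_L+1)} .
\]

\subsubsection*{SISO case}
Here the Vandermonde determinant takes over. Omitting the scalar factor $\mu_1\cdots\mu_k$, we realize
\begin{equation}\label{eq:vdm}
G_k^\triangle=\frac{\prod_{i<j}(s_j-s_i)}{\prod_{j=1}^k(z_j+1)^{2k-1}} .
\end{equation}
For $0\le j\le k$, let $\mathcal I_j$ consist of the pairs $(J,a)$ with $J\subset\{0,\dots,k-1\}$, $|J|=j$ and $0\le a<k$. For $j=0$ and $j=k$ we allow only $a=0$. Define $H_j(z)$ with rows indexed by $\mathcal I_j$ and columns indexed by $\mathcal I_{j-1}$. For $i\notin J$ and $a\le i$, its entry in row $(J\cup\{i\},a')$ and column $(J,a)$ is
\[
(-1)^{a+\#\{i'\in J:\,i'>i\}}\binom ia\frac{z^{\,i-a+a'}}{(z+1)^{2k-1}} .
\]
All other entries are zero. Put $z_0=0$. By the binomial theorem, the numerator of $H_k(z_k)\cdots H_1(z_1)$ is the alternating sum of $\prod_j(z_j-z_{j-1})^{i_j}$ over all permutations $(i_1,\dots,i_k)$ of $(0,\dots,k-1)$. Since $z_j-z_{j-1}=s_j$, the product equals \eqref{eq:vdm}.

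Each $H_j$ is strictly proper. Realizing it column by column gives $H_j(z)=C_j(zI-A_j)^{-1}B_j$, where $A_j$ has order $(2k-1)|\mathcal I_{j-1}|$ and the single eigenvalue $-1$. Take $A=\operatorname{diag}(A_1,\dots,A_k)$, and let $N$ have the subdiagonal blocks $B_{j+1}C_j$ and no others. Let the input enter the first block through $B_1$, and let the output read the last block through $C_k$. The only nonzero transfer function of this system is \eqref{eq:vdm}. Its order is at most
\[
(2k-1)\,k\sum_{j=1}^k\binom k{j-1}\le k^22^{k+1}.
\]
This completes the proof of Theorem~\ref{thm:main}(b). In particular, SISO systems of order at most $n$ can need $\log_2n-2\log_2\log_2n-O(1)$ tones.

\subsection{Trains of impulses}
We prove Theorem~\ref{thm:main}(c). Following \cite{CG}, the impulse $\mu\delta(t)$ is the limit of rectangular pulses. It causes the jump
\[
x\mapsto\eu^{N(\mu)}x+\sum_{i\ge1}\frac{N(\mu)^{i-1}}{i!}B\mu.
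\]
On the extended state $(x,1)\in\R^{n+1}$, this jump is $\eu^{\hat N(\mu)}$ and the free motion is $\eu^{t\hat A}$, where
\[
\hat N(\mu)=\begin{pmatrix}N(\mu)&B\mu\\0&0\end{pmatrix},\qquad\hat A=\begin{pmatrix}A&0\\0&0\end{pmatrix}.
\]
Let $U_h$ be the span of the extended states produced by at most $h$ impulses at distinct times. Then $\dim U_0=1$, and $U_{h+1}$ is the smallest $\hat A$-invariant subspace containing all $\hat N(\mu)^iU_h$ with $i\ge0$.

If $\dim U_{h+1}\le\dim U_h+1$, then $U_{h+1}$ is invariant under every $\hat N(\mu)$. This is clear if $U_{h+1}=U_h$. Otherwise, there is $x\in U_h$ with $\hat N(\mu)x\notin U_h$ for a dense set of $\mu$. For these $\mu$ we have $U_{h+1}=U_h+\R\hat N(\mu)x$ and $\hat N(\mu)^2x\in U_{h+1}$. This gives the invariance for these $\mu$, and by continuity for all $\mu$.

Now suppose that a nonzero system ignores all trains of $h$ impulses. Then $U_h$ lies in the $n$-dimensional kernel of a nonzero output row. None of $U_1,\dots,U_h$ is invariant under all $\hat N(\mu)$, since it would then contain every trajectory. Hence $1+2h\le\dim U_h\le n$, so $h<\lceil n/2\rceil$.

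Conversely, let $h=\lceil n/2\rceil$ and consider the nonzero system of order $2h-1\le n$ given by
\[
\dot x_1=-x_1+u,\qquad\dot x_{2i}=-x_{2i}+x_{2i-1},\qquad\dot x_{2i+1}=-x_{2i+1}+ux_{2i}\quad(1\le i<h),
\]
with $y=x_{2h-1}$. Here $N^2=0$ and $NB=0$, so an impulse acts as $x\mapsto x+\mu(Nx+B)$. After $i$ impulses, only $x_1,\dots,x_{2i}$ can be nonzero. Thus $h$ impulses are needed, which completes the proof.

\subsection{Consequences and final remarks}

\begin{corollary}\label{cor:ident}
Consider two systems \eqref{eq:sys} of order at most $n$ with the same numbers of inputs and outputs, and let $r=2\lfloor\log_2(2n+1)\rfloor^2$.
\begin{enumerate}
\item[(a)] If their steady-state responses agree for all sums of $r$ tones with sufficiently large exponents, the systems are equivalent.
\item[(b)] Assume that both dynamic matrices are Hurwitz and that the systems are not equivalent. Then, for almost every choice of $\omega_\alpha\in\R$ and $\mu_\alpha\in\R^m$, their steady-state responses to
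\[
u(t)=\varepsilon\sum_{\alpha=1}^r\mu_\alpha\cos(\omega_\alpha t)
\]
differ for all sufficiently small $\varepsilon\ne0$. Here the steady state is the unique solution bounded on $\R$.
\end{enumerate}
\end{corollary}

\begin{proof}
The difference of the two outputs is generated by a bilinear system of order at most $2n$. So (a) follows from Theorem~\ref{thm:main}(a).

For (b), take a nonzero output component of this system, and let $k$ be its first nonzero degree. The proof of Theorem~\ref{thm:main}(a) gives $\nu\in\mathbb N_0^r$ with $|\nu|=k$ such that the rational function $G_k^\sym(w^\nu)$ is not identically zero. For almost every choice, it is nonzero at $w_\alpha=(\mathrm i\omega_\alpha,\mu_\alpha)$ and the $\omega_\alpha$ are rationally independent.

For small $\varepsilon$, the Picard iteration is a contraction on bounded functions on $\R$. Hence the bounded solution exists and is unique, and its output is $\varepsilon^ky_k+O(\varepsilon^{k+1})$. A sum of $k$ of the frequencies $\pm\omega_\alpha$ equals $\nu\cdot\omega$ only if it contains $+\omega_\alpha$ exactly $\nu_\alpha$ times. So the coefficient of $\eu^{\mathrm i(\nu\cdot\omega)t}$ in $y_k$ is $2^{-k}(k!/\nu!)\,G_k^\sym(w^\nu)\ne0$.
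\end{proof}

\begin{remark}[Snapshots for model reduction]
The steady states generated by sums of $2L^2$ tones span the same subspace as all reachable states. Indeed, a row vector that annihilates these steady states defines, by Theorem~\ref{thm:main}(a), a system with zero input-output map. The reverse inclusion follows from \eqref{eq:tri} and \eqref{eq:ss} with $C=I$.
\end{remark}

\begin{remark}[Number of input directions]
Apply Lemma~\ref{lem:few} to the graded realization of the first nonzero subsystem, with $\cY=\cX_0$ and $P_i(s,\mu)=X(t_i,\mu)$ for suitable times $t_i$. It follows that every nonzero system of order at most $n$ remains nonzero when its input is confined to a suitable subspace of $\R^m$ of dimension at most $L$. The exterior algebra example shows that $L$ is optimal here.
\end{remark}

\section{Conclusions}\label{sec:concl}
The input-output map of a bilinear system of order $n$ is determined, among systems of that order, by its symmetric transfer functions at tuples with $O(\log^2n)$ distinct tones. Impulse trains, in contrast, need a length linear in $n$. This gives a quantitative reason for the preference for growing exponentials expressed in \cite{CG}.

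The results concern exact data. They bound the number of tones applied simultaneously, with frequencies and directions free to vary between experiments, and they give no estimate of the sensitivity to noise. They also leave a gap: the worst-case tone number lies between $L$ and $2L^2$. We expect the true order to be $\log n$, but have not proved this.

\begin{thebibliography}{99}
\bibitem{AG} A.~A. Agrachev and R.~V. Gamkrelidze, \emph{The exponential representation of flows and the chronological calculus}, Math. USSR-Sb., 35 (1979), pp.~727--785.
\bibitem{AF} R.~Andrews and M.~A. Forbes, \emph{Ideals, determinants, and straightening: Proving and using lower bounds for polynomial ideals}, in Proc. STOC, 2022; arXiv:2112.00792.
\bibitem{Birget} J.-C. Birget, \emph{Intersection and union of regular languages and state complexity}, Inform. Process. Lett., 43 (1992), pp.~185--190.
\bibitem{BTC} S.~Boyd, Y.~S. Tang, and L.~O. Chua, \emph{Measuring Volterra kernels}, IEEE Trans. Circuits Syst., 30 (1983), pp.~571--577.
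\bibitem{CG} M.~Cruz Varona and R.~Gebhart, \emph{Impulse response of bilinear systems based on Volterra series representation}, arXiv:1812.05360, 2018.
\bibitem{FS2} M.~A. Forbes and A.~Shpilka, \emph{Explicit Noether normalization for simultaneous conjugation via polynomial identity testing}, in Proc. RANDOM, 2013.
\bibitem{FS1} M.~A. Forbes and A.~Shpilka, \emph{Quasipolynomial-time identity testing of non-commutative and read-once oblivious algebraic branching programs}, in Proc. FOCS, 2013; arXiv:1209.2408.
\bibitem{Isidori} A.~Isidori, \emph{Direct construction of minimal bilinear realizations from nonlinear input-output maps}, IEEE Trans. Automat. Control, 18 (1973), pp.~626--631.
\bibitem{Kapranov} M.~Kapranov, \emph{Noncommutative geometry based on commutator expansions}, J. Reine Angew. Math., 505 (1998), pp.~73--118.
\bibitem{KGA} D.~S. Karachalios, I.~V. Gosea, and A.~C. Antoulas, \emph{On bilinear time domain identification and reduction in the Loewner framework}, arXiv:2003.08711, 2020.
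\bibitem{Liu} W.~Liu, \emph{An approximation algorithm for nonholonomic systems}, SIAM J. Control Optim., 35 (1997), pp.~1328--1365.
\bibitem{Nisan} N.~Nisan, \emph{Lower bounds for non-commutative computation}, in Proc. STOC, 1991, pp.~410--418.
\bibitem{Rugh} W.~J. Rugh, \emph{Nonlinear System Theory: The Volterra/Wiener Approach}, Johns Hopkins University Press, Baltimore, 1981.
\bibitem{SWM} E.~D. Sontag, Y.~Wang, and A.~Megretski, \emph{Input classes for identifiability of bilinear systems}, IEEE Trans. Automat. Control, 54 (2009), pp.~195--207; arXiv:math/0610633.
\end{thebibliography}

\end{document}
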